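\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\items}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sw}{{\sf SW}}

\title{On the Complexity of Interim Envy-Free Allocation Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Caragiannis, Kanellopoulos, and Kyropoulou on interim envy-freeness (iEF) states that a welfare-maximizing iEF lottery over matchings of $n$ agents to $n$ items can be computed in polynomial time. We show that this statement is false unless $\mathrm{P}=\mathrm{NP}$, and we prove results that take its place. Deciding whether an iEF lottery exists is NP-complete for every set of three possible values. For values in $\{0,1,\rho\}$, the best factor by which iEF can be approximated in polynomial time is exactly $\rho$, and for arbitrary values it is $\Theta(n)$, unless $\mathrm{P}=\mathrm{NP}$. Even when an iEF lottery is supplied, the best welfare of an iEF lottery is NP-hard to approximate within $\Omega(n)$. The same construction shows that the price of iEF for average Nash welfare is $\Theta(n)$. On the positive side, for any fixed number of agent types, we compute in polynomial time an iEF lottery that maximizes the expectation of an arbitrary efficiently computable function of the agents' values. We also give algorithms for the standard welfare objectives when the graph of positive values has bounded treewidth. This yields a dichotomy for minor-closed graph classes.
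\end{abstract}

\section{Introduction}

When rooms, offices, or shifts are handed out, one to each person, somebody usually ends up preferring what another person got. A lottery can remove this envy in expectation, but that guarantee says little once the lottery has been drawn. \emph{Interim envy-freeness} (iEF), which originates with Palfrey and Srivastava~\cite{PS87}, concerns the moment at which an agent has seen her own item and nothing else. It asks that she value this item at least as much as the item of any other agent, in conditional expectation.

Caragiannis, Kanellopoulos, and Kyropoulou~\cite{CKK} brought the notion into computational fair division. Their central result~\cite[Theorem~5.1]{CKK} concerns matching instances. It states that an iEF lottery of maximum expected utilitarian, egalitarian, or log-Nash social welfare can be found in polynomial time whenever an iEF lottery exists. The average Nash social welfare is left open there.

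The proof of that theorem has a gap, and we show that it cannot be repaired unless $\mathrm{P}=\mathrm{NP}$. The iEF conditions are linear inequalities, but they can express logical implications. A small instance displays the mechanism.

\begin{example}\label{ex:intro}
In the instance of Table~\ref{tab:intro}, no iEF lottery gives an agent an item of value $0$. So agent $1$ always gets $t$, and agent $2$ gets $\ell^+$ or $\ell^-$. Agent $1$ values $\ell^+$ exactly as much as $t$, and she values $\ell^-$ more. Hence agent $2$ must get $\ell^+$ with probability one. The item $\ell^-$ causes no interim envy if a fair coin decides which of agents $3$ and $4$ receives it. Thus, by holding $t$, agent $1$ dictates the item of agent $2$.
\end{example}

\begin{table}[h]
\centering
\caption{The instance of Example~\ref{ex:intro}.}\label{tab:intro}
\begin{tabular}{c|cccc}
\hline
 & $t$ & $\ell^+$ & $\ell^-$ & $f$\\
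\hline
$1$ & 1 & 1 & 2 & 0\\
$2$ & 0 & 2 & 2 & 0\\
$3$ & 0 & 2 & 2 & 2\\
$4$ & 0 & 2 & 2 & 2\\
\hline
\end{tabular}
\end{table}

\subsection{Overview and significance of the results}

We first prove that deciding the existence of an iEF lottery in a matching instance is NP-complete (Theorem~\ref{thm:npc}). This holds for every set of three possible values. For the values $0,1,2$, it holds even if the graph of positive values is planar and has maximum degree five. Section~\ref{sec:exist} also identifies the step of~\cite{CKK} that fails. Consequently, we do not strengthen their theorem in the literal sense, since it already implies $\mathrm{P}=\mathrm{NP}$. We replace it by approximation thresholds for general matching instances and by algorithms for restricted ones.

Section~\ref{sec:approx} gives the thresholds. Suppose that an iEF lottery exists and that all values lie in $\{0,1,\rho\}$ for a fixed $\rho>1$. Any proportional matching satisfies the iEF conditions up to a factor $\rho$, and up to an additive term $\rho-1$. Improving either bound by any constant is NP-hard (Theorem~\ref{thm:rho}). For arbitrary values, the factor $n-1$ is achievable and a factor $\Omega(n)$ is NP-hard (Theorem~\ref{thm:linear}). Optimization remains hard when feasibility is not an issue. For normalized valuations, any iEF lottery approximates the best one within a factor $n$ in utilitarian, egalitarian, and average Nash social welfare. This is optimal up to a constant, even if an iEF lottery is part of the input (Theorem~\ref{thm:welfare}). As a by-product, the price of iEF for average Nash social welfare is $\Theta(n)$ (Corollary~\ref{cor:price}). This closes the gap between $\Omega(\sqrt n)$ and $O(n)$ left in~\cite{CKK}.

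Section~\ref{sec:algs} contains the algorithms, all of which return exactly iEF lotteries. For any fixed number of agent types, we maximize the expectation of \emph{any} polynomial-time computable function of the agents' values (Theorem~\ref{thm:types}). The values may be encoded in binary. In particular, the average Nash social welfare can be optimized to any precision on these instances. When the graph of positive values has bounded treewidth, we optimize utilitarian and egalitarian welfare exactly, log-Nash welfare to any precision, and average Nash welfare by a fully polynomial approximation scheme (Theorem~\ref{thm:tw}). Among minor-closed graph classes, tractability extends no further unless $\mathrm{P}=\mathrm{NP}$ (Corollary~\ref{cor:dichotomy}).

Finally, Section~\ref{sec:pay} shows that subsidy minimization and utility maximization under exact iEF are NP-hard for all three payment types of~\cite{CKK}. This answers the complexity question with which that paper ends.

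\subsection{Further related work}

We take from~\cite{CKK} the model, the link between iEF and proportionality, and the idea of solving an exponentially large linear program through its dual. Their lower bounds on the price of iEF already neutralize a valuable item by giving it to a random member of a group, and our gadgets build on this device. Their structural results do not depend on the faulty step.

Other guarantees between ex-ante and ex-post fairness are studied in the best-of-both-worlds literature~\cite{AFSV}. Caragiannis, Hansen, and Rathi~\cite{CHR} study the complexity of lotteries that are ex-ante envy-free and Pareto-optimal. Closer to iEF is the decomposition envy-freeness of Kawase, Suksompong, Sumita, and Yokoi~\cite{KSSY}, an ordinal notion that bounds the probability of envy for each pair of agents. Li, He, and Li~\cite{LHL} prove that it is NP-complete to decide whether a prescribed assignment matrix has such a decomposition. Our problem has a different fairness condition and no prescribed marginals. Both papers exploit symmetry among agents of the same type, as we do in Section~\ref{sec:types}.

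We also use three established tools: Khot's smooth Label Cover~\cite{Khot}, the enumeration of candidate partitions through hyperplane arrangements in fixed dimension, as in the work of Onn and Rothblum~\cite{OR}, and nonserial dynamic programming~\cite{BB}.

\section{Preliminaries}

A \emph{matching instance} has a set $\agents$ of $n\ge2$ agents, a set $\items$ of $n$ items, and rational values $v_i(j)\ge0$ encoded in binary. We write $v_i(S)=\sum_{j\in S}v_i(j)$ and assume that $v_i(\items)>0$. The valuations are \emph{normalized} if $v_i(\items)=1$ for all $i$. In our constructions, every value that is not specified is $0$. Agents with the same valuation have the same \emph{type}. The \emph{valuation graph} joins agent $i$ to item $j$ when $v_i(j)>0$.

A \emph{matching} is a bijection $b:\agents\to\items$, and $\M$ is the set of matchings. A matching is \emph{positive} if $v_i(b(i))>0$ for all $i$, and \emph{proportional} if $v_i(b(i))\ge v_i(\items)/n$ for all $i$. Its utilitarian, egalitarian, log-Nash, and average Nash social welfare are the sum, the minimum, the sum of logarithms, and the geometric mean of the numbers $v_i(b(i))$, respectively.

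\subsection*{Lotteries and interim envy}

A \emph{lottery} is a distribution $x$ on $\M$, represented by listing its support and the probabilities. For $i\ne k$ and an item $j$ with $\Pr[b(i)=j]>0$, let
\[
v_i(k\mid j)=\E_{b\sim x}[v_i(b(k))\mid b(i)=j].
\]
The lottery is \emph{iEF} if $v_i(k\mid j)\le v_i(j)$ for all such triples. It is \emph{$\alpha$-approximate iEF} if $v_i(k\mid j)\le\alpha v_i(j)$ for all of them, and \emph{$\epsilon$-iEF} if $v_i(k\mid j)\le v_i(j)+\epsilon$ for all of them. The \emph{price of iEF} is the worst ratio between the optimal welfare and the best expected welfare of an iEF lottery, over instances that have one.

Applying an increasing affine map to the values of an agent does not change the set of iEF lotteries. We will also use the identity
\begin{equation}\label{eq:sum}
\sum_{k\ne i}v_i(k\mid j)=v_i(\items)-v_i(j).
\end{equation}
It immediately gives the next lemma, whose first part is \cite[Lemma~3.4]{CKK}.

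\begin{lemma}\label{lem:prop}
The matchings in the support of an iEF lottery are proportional. Those in the support of an $\alpha$-approximate iEF lottery are positive. Every proportional matching, viewed as a lottery, is $(n-1)$-approximate iEF.
\end{lemma}

Put $\Delta_{ijk}(b)=v_i(j)-v_i(b(k))$ if $b(i)=j$, and $\Delta_{ijk}(b)=0$ otherwise. As observed in~\cite{CKK}, the best iEF lotteries for a welfare function $\sw$ are the optimal solutions of
\begin{equation}\label{eq:lp}
\max\Big\{\sum_{b}x(b)\,\sw(b)\ :\ \sum_b x(b)\,\Delta(b)\ge0,\quad \sum_b x(b)=1,\quad x\ge0\Big\}.
\end{equation}
Apart from non-negativity, this program has at most $n^3$ constraints. If it is feasible, it therefore has a solution supported on at most $n^3$ matchings. Such a support can be checked by linear programming, so the existence problem is in NP.

\section{Deciding whether an interim envy-free lottery exists}\label{sec:exist}

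This section proves the following theorem.

\begin{theorem}\label{thm:npc}
Fix a set $V$ of three non-negative rationals. Deciding whether a matching instance with values in $V$ has an iEF lottery is NP-complete. For $V=\{0,1,2\}$, this holds even if the valuation graph is planar and has maximum degree five.
\end{theorem}

A polynomial-time algorithm that finds an iEF lottery whenever one exists also decides existence, because its output can be verified. So \cite[Theorem~5.1]{CKK} implies $\mathrm{P}=\mathrm{NP}$.

\subsection*{The gap in the earlier algorithm}

The separation oracle of~\cite{CKK} maximizes $\sum_{i\ne k}\psi(i,b(i),k,b(k))$ over $b\in\M$. This task, called 2EBM there, is claimed to be polynomial for arbitrary weights $\psi$. However, it is the quadratic assignment problem~\cite{Lawler}, which is NP-hard~\cite{SG}.

The linear program proposed for 2EBM has a variable for each ordered pair of agents and ordered pair of items. Its integral solutions are the bijections from agent pairs to item pairs that commute with reversal. The proof takes for granted that each such bijection comes from a matching. For $n=3$, consider
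\[
(1,2)\mapsto(1,2),\qquad (2,3)\mapsto(2,3),\qquad (1,3)\mapsto(3,1),
\]
together with the three reversed assignments. This is a feasible integral solution, and it gives agent $1$ both item $1$ and item $3$.

This invalidates the proof but not yet the theorem, since program~\eqref{eq:lp} might be solvable in some other way. To exclude this, we need a reduction.

\subsection*{The reduction}

Fix a rational $\rho>1$ and a CNF formula $\varphi$ with three literal occurrences per clause, repetitions allowed. We build an instance with values in $\{0,1,\rho\}$ from three kinds of gadgets.

\paragraph{Pools.} A \emph{pool of size $D$} on two items $j,j'$ consists of new agents $p_1,\dots,p_D$ and new \emph{filler} items $f_1,\dots,f_{D-1}$. Agent $p_h$ has value $\rho$ for $j$, for $j'$, and for those of $f_{h-1},f_h$ that exist. Nobody else values the fillers. So in a positive matching, the pool holds all its fillers and exactly one of $j,j'$.

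To \emph{hide} one of the two items in the pool, we give it to $p_h$ for a uniformly random $h$. Agent $p_{h'}$ then gets $f_{h'}$ if $h'<h$, and $f_{h'-1}$ if $h'>h$. Every member gets value $\rho$. An outside agent who values the hidden item at most $D$ has expected value at most $1$ for the item of each member. Unless stated otherwise, $D=\lceil\rho\rceil$.

\paragraph{Variables.} Consider a variable with occurrences $o_1,\dots,o_d$. For each occurrence $o$, create two items $\ell_o^0,\ell_o^1$ and a \emph{guard}, an agent who has value $\rho$ for both. For each $h$, put a pool on $\ell^1_{o_h}$ and $\ell^0_{o_{h+1}}$, with indices modulo $d$. Write $(\ell_o^+,\ell_o^-)=(\ell_o^1,\ell_o^0)$ if the occurrence is unnegated, and $(\ell_o^+,\ell_o^-)=(\ell_o^0,\ell_o^1)$ if it is negated.

\paragraph{Clauses.} For each clause, create three agents $w_1,w_2,w_3$, one per occurrence, called \emph{witnesses}. Create a \emph{token} item $t$, four items $g_1,g_2,g_2',g_3$, a pool on $g_1,g_2$, and a pool on $g_2',g_3$. The witness $w_h$ of occurrence $o$ has value $1$ for $t$ and $\ell_o^+$, and value $\rho$ for $g_h$ and $\ell_o^-$. In addition, $w_2$ has value $\rho$ for $g_2'$.

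\medskip
Each variable gadget and each clause gadget has as many agents as items.

\begin{table}[h]
\centering
\caption{Three ways to allocate the items of a clause gadget.}\label{tab:clause}
\begin{tabular}{ccc|cc}
\hline
$w_1$&$w_2$&$w_3$&first pool&second pool\\
\hline
$t$&$g_2$&$g_3$&$g_1$&$g_2'$\\
$g_1$&$t$&$g_3$&$g_2$&$g_2'$\\
$g_1$&$g_2'$&$t$&$g_2$&$g_3$\\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:complete}
Take a satisfying assignment of $\varphi$ and choose a true occurrence in every clause. There is an iEF lottery in which the witnesses of the chosen occurrences always hold the tokens.
\end{lemma}

\begin{proof}
The guards of a true variable get their items $\ell^1_o$, and those of a false variable get their items $\ell^0_o$. Each pool of the variable hides the one remaining item available to it. In each clause, use the row of Table~\ref{tab:clause} that gives the token to the chosen witness, and hide the indicated items. Pools of equal size may all use the same random index.

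Every agent other than a token holder always gets an item of maximum value. A token holder gets value $1$, and her item is deterministic, so the conditioning has no effect. The guard of her occurrence $o$ holds $\ell_o^+$, which she values at $1$. All other guards and witnesses hold items that she values at $0$. Her expected value for the item of a pool member is at most $\rho/D\le1$.
\end{proof}

\begin{lemma}\label{lem:sound}
Every matching in the support of an iEF lottery defines a truth assignment under which the token of each clause is held by a witness of a true literal. In particular, this assignment satisfies $\varphi$.
\end{lemma}

\begin{proof}
Let $b$ be in the support. It is positive by Lemma~\ref{lem:prop}. If the guard of $o_h$ holds $\ell^1_{o_h}$, then the next pool holds $\ell^0_{o_{h+1}}$, and so the guard of $o_{h+1}$ holds $\ell^1_{o_{h+1}}$. Hence all guards of a variable hold items with the same superscript, which we take as its truth value.

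The token $t$ of a clause is held in $b$ by one of its witnesses $w$, since nobody else values it. Let $o$ be her occurrence and $k$ its guard. Throughout the support, $k$ holds $\ell_o^+$ or $\ell_o^-$. Therefore
\[
1\ \ge\ v_w(k\mid t)\ =\ 1+(\rho-1)\Pr[k\text{ holds }\ell_o^-\mid w\text{ holds }t].
\]
The conditional probability is thus zero. So $b(k)=\ell_o^+$, which means that the literal at $o$ is true.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:npc}]
The two lemmas prove NP-hardness for $\{0,1,\rho\}$. Any three-element set $V$ is the image of such a set under an increasing affine map.

For the last claim, let $\rho=2$ and let $\varphi$ have a planar incidence graph. Satisfiability remains NP-hard for such formulas~\cite{Lich}, and repeating literals in short clauses only creates parallel edges. A pool on $j,j'$ is the four-cycle $j,p_1,j',p_2$ with the filler drawn inside, so it can be drawn in place of an edge $jj'$. With pools viewed as edges, a variable gadget is a cycle. We order its occurrences as in the planar embedding. A clause gadget is the cycle $t,w_1,g_1,g_2,w_2,g_2',g_3,w_3$, with the chord $w_2t$ drawn inside. Replace each vertex of the incidence graph by its gadget, reflected if necessary. Replace each incidence edge by two edges running side by side, from the witness to the two neighbors of the guard. The drawing is planar. The largest degree is that of $w_2$, which is five.
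\end{proof}

\section{Interim envy-freeness vs.\ approximation}\label{sec:approx}

One may try to avoid Theorem~\ref{thm:npc} by relaxing fairness, or by starting from a known iEF lottery and relaxing optimality. We determine how much each relaxation achieves.

\subsection{Relaxing fairness}

If an iEF lottery exists, a bipartite matching computation finds a proportional matching. It is $(n-1)$-approximate iEF. If all values lie in $\{0\}\cup[1,\rho]$, it is also $\rho$-approximate iEF and $(\rho-1)$-iEF. The next theorem shows that the last two bounds are optimal.

\begin{theorem}\label{thm:rho}
Fix a rational $\rho>1$ and $\epsilon\in(0,\rho-1)$. For matching instances with values in $\{0,1,\rho\}$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(i)] there is an iEF lottery;
\item[(ii)] every lottery has a triple $i,j,k$ with $v_i(j)\le1$ and $v_i(k\mid j)>\rho-\epsilon$.
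\end{enumerate}
\end{theorem}

Take $\rho$ large and divide all values by it. Then, for values in $[0,1]$ and any fixed $\beta<1$, it is NP-hard to find a $\beta$-iEF lottery even when an iEF lottery is promised to exist. This additive statement does not extend to normalized valuations, for which the uniform lottery is $\frac1{n-1}$-iEF. The multiplicative statements do not depend on scaling.

\begin{theorem}\label{thm:linear}
There is a constant $c>0$ such that it is NP-hard to distinguish matching instances that have an iEF lottery from those that have no $\max\{1,cn\}$-approximate iEF lottery.
\end{theorem}

Both theorems come from one construction. A \emph{Label Cover} instance is a bipartite multigraph $(U,W,E)$ with label sets $\Sigma$ for $U$ and $\Gamma$ for $W$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling $L$ satisfies $e=(u,w)$ if $\pi_e(L(u))=L(w)$. We use the following result of Khot~\cite{Khot}; see also \cite[Theorem~D.2]{FGRW} and \cite[Appendix~A]{GRSW}.

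\begin{theorem}[\cite{Khot}]\label{thm:lc}
For every $\gamma>0$, there are finite sets $\Sigma,\Gamma$ and an integer $r$ with the following property. Consider the Label Cover instances in which every $u\in U$ has degree $r$ and, for all distinct $a,a'\in\Sigma$, at most $\gamma r$ edges $e$ at $u$ have $\pi_e(a)=\pi_e(a')$. It is NP-hard to distinguish those in which some labeling satisfies all edges (yes-instances) from those in which no labeling satisfies more than $\gamma|E|$ edges (no-instances).
\end{theorem}

Let $1/\delta\ge2$ be an integer, and take such an instance with $\gamma=\delta^3/32$. For each vertex $z\in U\cup W$, create a token $t_z$. For each label $a$ of $z$, create an agent $(z,a)$ and an item $g_{z,a}$.
\begin{itemize}
\item An agent $(w,a)$ with $w\in W$ is a \emph{guard}. She has value $\rho$ for $g_{w,a}$ and $t_w$.
\item An agent $(u,a)$ with $u\in U$ is a \emph{witness}. She has value $1$ for $t_u$. She has value $\rho$ for $g_{u,a}$, and for $g_{w,\pi_e(a)}$ for every edge $e=(u,w)$.
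\item The vertices are partitioned into \emph{zones}. One zone is $W$, and the partition of $U$ is chosen later. Let $D=\lceil\max\{|U|+|W|,r\rho\}\rceil$. Each zone $Z$ has a \emph{crowd} of $D$ new agents, and $D-|Z|$ fillers. The crowd has value $\rho$ for these fillers and for all items $g_{z,a}$ with $z\in Z$.
\item There are $B$ \emph{ballast} agents and $B$ ballast items, with $B$ chosen later. Every agent other than a witness has value $\rho$ for every ballast item.
\end{itemize}
Each zone contributes equally many agents and items.

\begin{lemma}\label{lem:lc-complete}
The matching instance built from a yes-instance has an iEF lottery.
\end{lemma}

\begin{proof}
Let $L$ satisfy all edges. Give $t_z$ to $(z,L(z))$, give $g_{z,a}$ to $(z,a)$ for $a\ne L(z)$, and give the ballast items to the ballast agents. In each zone, $D$ items remain. Assign them to the crowd uniformly at random. Everyone gets value $\rho$, except for the witnesses $(u,L(u))$, who always get their tokens. All other items that such a witness values are held by crowds, and their total value in any one crowd is at most $r\rho\le D$. So her expected value for the item of any other agent is at most $1$.
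\end{proof}

Call a matching \emph{orderly} if every agent other than a witness gets value $\rho$ and, for each $u\in U$, some witness $(u,a)$ gets value at most $1$.

\begin{lemma}\label{lem:lc-sound}
In the matching instance built from a no-instance, every lottery over orderly matchings has a triple $i,j,k$ with $v_i(j)\le1$ and $v_i(k\mid j)>(1-\delta)\rho$.
\end{lemma}

\begin{proof}
Fix an orderly matching $b$. For a witness $i=(u,a)$, let $E_i$ be the set of edges $e=(u,w)$ for which the guard $(w,\pi_e(a))$ holds $t_w$. Put $m_b(i)=|E_i|/r$, and call $i$ \emph{heavy} if $m_b(i)\ge\delta/2$.

A token has only one holder, so the sets $E_i$ of two witnesses of the same vertex share at most $\gamma r$ edges. If a vertex had $h=4/\delta$ heavy witnesses, inclusion--exclusion would give
\[
1\ \ge\ h\delta/2-h^2\gamma/2\ =\ 2-\delta/4,
\]
which is false. So each vertex has fewer than $4/\delta$ heavy witnesses.

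Label each $w\in W$ according to the guard who holds $t_w$, and each $u\in U$ according to one of its heavy witnesses. Use an arbitrary label where there is no such agent. Every $u$ with a heavy witness has at least $\delta r/2$ satisfied edges, so there are at most $2\gamma|U|/\delta$ such vertices. In total there are at most $8\gamma|U|/\delta^2=\delta|U|/4$ heavy witnesses.

Let $F_b$ be the set of witnesses who get value at most $1$. Since $|F_b|\ge|U|$,
\[
\sum_{i\in F_b}m_b(i)\ \le\ \frac\delta2|F_b|+\frac\delta4|U|\ <\ \delta|F_b|.
\]
Taking the expectation over $b$ gives
\[
\sum_{i,j}\Pr[b(i)=j]\,\big(\E[m_b(i)\mid b(i)=j]-\delta\big)<0,
\]
where the sum is over witnesses $i$ and items $j$ with $v_i(j)\le1$ and $\Pr[b(i)=j]>0$. So some such pair, with $i=(u,a)$, has $\E[m_b(i)\mid b(i)=j]<\delta$. Then for some edge $e=(u,w)$, the guard $k=(w,\pi_e(a))$ holds $t_w$ with conditional probability less than $\delta$. In an orderly matching the ballast agents hold all ballast items, so $k$ otherwise holds $g_{w,\pi_e(a)}$. Agent $i$ values this item at $\rho$, and the lemma follows.
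\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
Choose $\delta\le\epsilon/\rho$ and make each vertex of $U$ a zone by itself. Let $B=n_0/\delta$, where $n_0$ is the number of non-ballast agents, so that $B/n>1-\delta$. Yes-instances give case (i) by Lemma~\ref{lem:lc-complete}.

Consider any lottery for a no-instance. Suppose that some agent $i$ who is not a witness gets an item $j$ of value $0$ with positive probability. By~\eqref{eq:sum}, some $k$ has $v_i(k\mid j)\ge\rho B/(n-1)>(1-\delta)\rho$, as required.

Otherwise, all these agents get value $\rho$ in every matching of the support. The ballast agents then take all ballast items. By counting, the guards and the crowd of $W$ take all items of the zone $W$. The crowd of $\{u\}$ has $D$ members and $D-1$ fillers, so it takes some item $g_{u,a}$. No item of value $\rho$ is left for the witness $(u,a)$. Hence the matching is orderly, and Lemma~\ref{lem:lc-sound} applies.
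\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\delta=1/2$, $B=0$, and $\rho=|U|+|W|$, and make $U$ a single zone. Then $D=r\rho$ and $n\le C\rho$ for the constant $C=|\Sigma|+|\Gamma|+2r$. Every positive matching is orderly, because $t_u$ must go to a witness of $u$. By Lemmas~\ref{lem:prop} and~\ref{lem:lc-sound}, a no-instance admits no $(\rho/2)$-approximate iEF lottery. Together with Lemma~\ref{lem:lc-complete}, this proves the theorem with $c=1/(2C)$.
\end{proof}

\subsection{Relaxing efficiency}

For normalized valuations, proportionality puts every iEF lottery within a factor $n$ of the optimal utilitarian, egalitarian, and average Nash social welfare \cite[Theorem~4.2]{CKK}. This cannot be improved by more than a constant factor.

\begin{theorem}\label{thm:welfare}
Fix $\epsilon>0$. Given a normalized matching instance together with an iEF lottery, it is NP-hard to approximate the maximum expected welfare of an iEF lottery within a factor $(1/2-\epsilon)n$ for utilitarian or average Nash social welfare, and within a factor $(1/8-\epsilon)n$ for egalitarian social welfare.
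\end{theorem}

\begin{proof}
Let $\varphi$ be a 3CNF formula, and let $y,z$ be new variables. Replace each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ by the two clauses $\lambda_1\vee\lambda_2\vee s$ and $\bar s\vee\lambda_3\vee z$, with a new variable $s$ for each clause. Add four copies of the clause $y\vee\bar z\vee\bar z$. The new formula is satisfied by making all new variables true. It can be satisfied with $z$ false if and only if $\varphi$ is satisfiable.

Apply the reduction of Section~\ref{sec:exist} with $\rho=2$. Call the result the \emph{core}, and let $m$ be its number of agents. The four witnesses of $y$, each playing the role of $w_1$, are the \emph{enforcers}. Lemmas~\ref{lem:complete} and~\ref{lem:sound} give three facts.
\begin{enumerate}
\item[(a)] We can write down an iEF lottery in which the enforcers hold their tokens.
\item[(b)] If $\varphi$ is satisfiable, there is an iEF lottery in which each enforcer holds her item $g_1$.
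\item[(c)] If $\varphi$ is unsatisfiable, the enforcers always hold their tokens in every iEF lottery.
\end{enumerate}
The proof of Lemma~\ref{lem:sound}, and hence (c), applies unchanged to both modifications below.

\emph{Egalitarian welfare.} Let $N=m^2$. Raise one enforcer's value for her item $g_1$ to $N$, and enlarge the pool on that item to size $N$. Now $n=m+N-2$. The lotteries in (a) and (b) remain iEF and use at most $2N$ matchings. In (b), every agent gets at least $1/8$ of her total value. Indeed, guards and pool members value at most four items, all equally; an unmodified witness has total value at most $8$; and the modified enforcer gets $N$ out of $N+4$. In case (c), that enforcer gets $1$ out of $N+4$. After normalization, the gap is at least $N/8=(1/8-o(1))n$.

\emph{Utilitarian and average Nash welfare.} Start again from the core, and let $N=2m^2$. Add two groups $A_0,A_1$ of $N$ agents each, and a new \emph{favorite} item for each new agent. Now $n=2N+m$. Let $J_h$ be the set of favorites of $A_h$. An agent in $A_h$ has value $N$ for her own favorite and value $1$ for each item of $J_{1-h}$. Split each $J_h$ into two halves, and put one enforcer in charge of each of the four halves. The enforcer in charge of $H\subset J_h$ has, besides her core values, value $2$ for each item of $H$ and value $1$ for each item of $J_{1-h}$.

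Extend lottery (a) by assigning $J_1$ to $A_0$ and $J_0$ to $A_1$ through two independent uniform cyclic shifts. An agent in $A_h$ then gets value $1$. She has value $1$ for the items of her own group, and conditional expected value $N\cdot\frac1N=1$ for the item of each agent of the other group. An enforcer has expected value exactly $1$ for the item of every new agent. So this lottery, which uses $2N^2$ matchings, is iEF. We supply it with the input.

Extend lottery (b) by giving every new agent her favorite. It remains iEF, because the new agents and the enforcers hold items of maximum value.

In case (c), consider a new agent and the enforcer in charge of her favorite. The enforcer always has value $1$. She values that favorite at $2$, and every other item that the agent can receive at $1$. Hence the agent never receives her favorite in an iEF lottery.

Finally, add $1$ to all values of the core agents and normalize every valuation. This does not change the set of iEF lotteries. All values of a core agent now lie in $[\frac1{3n},\frac3n]$. A new agent has value $\frac12$ for her favorite and $\frac1{2N}$ for her other positive items. If $\varphi$ is satisfiable, lottery (b) has utilitarian welfare at least $N$ and average Nash welfare at least $\frac12(3n)^{-m/n}=\frac12-o(1)$. If not, every matching in the support of an iEF lottery has utilitarian welfare at most $1+3m/n=1+o(1)$. By the AM--GM inequality, its average Nash welfare is at most $(1+o(1))/n$. Both gaps are at least $(1/2-o(1))n$.
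\end{proof}

\begin{corollary}\label{cor:price}
The price of iEF for average Nash social welfare is $\Theta(n)$. In particular, there are matching instances in which it is at least $(1/2-o(1))n$.
\end{corollary}

\begin{proof}
Use the last construction with a fixed unsatisfiable formula, and let the even number $N$ grow. An iEF lottery exists, and each one has welfare at most $(1+o(1))/n$. A matching that gives all new agents their favorites has welfare $\frac12-o(1)$. The upper bound is \cite[Theorem~4.2]{CKK}.
\end{proof}

\section{Computing efficient interim envy-free lotteries in structured instances}\label{sec:algs}

Our algorithms keep the outer framework of~\cite{CKK} and supply new oracles. We use the following standard consequence of the ellipsoid method.

\begin{lemma}[{\cite[Theorem~6.4.9 and Lemma~6.5.15]{GLS}}]\label{lem:gls}
Consider a program of the form~\eqref{eq:lp} in which $b$ ranges over a non-empty finite set, and $\sw(b)$ and $\Delta(b)$ are rational and computable in polynomial time. Suppose that, for every rational vector $y\ge0$, a maximizer of
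\begin{equation}\label{eq:price}
\sw(b)+y\cdot\Delta(b)
\end{equation}
can be found in polynomial time. Then in polynomial time we can find an optimal solution of polynomial support, or conclude that the program is infeasible.
\end{lemma}

Indeed, maximizing~\eqref{eq:price} solves the separation problem for the dual. The dual minimizes $z$ subject to $y\ge0$ and $z\ge\sw(b)+y\cdot\Delta(b)$ for all $b$. In both applications below, the oracle also detects whether the index set is empty, in which case there is no iEF lottery.

\subsection{A fixed number of agent types}\label{sec:types}

\begin{theorem}\label{thm:types}
Fix $T$, and let $\sw(b)=\Phi(v_1(b(1)),\dots,v_n(b(n)))$ for a rational-valued, polynomial-time computable function $\Phi$. For matching instances with at most $T$ agent types, we can decide in polynomial time whether an iEF lottery exists and, if so, compute one that maximizes $\E[\sw(b)]$.
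\end{theorem}

The function $\Phi$ need not be monotone, concave, or symmetric. Utilitarian and egalitarian welfare are covered exactly. Log-Nash and average Nash welfare can be irrational. By rounding them on positive matchings, we obtain an iEF lottery within an additive $2^{-p}$ of the optimum, in time that is also polynomial in $p$.

The proof starts from a rigidity property, which follows from a classical martingale argument.

\begin{lemma}\label{lem:equal}
In every matching in the support of an iEF lottery, agents of the same type get the same value.
\end{lemma}

\begin{proof}
Let $i$ and $k$ share the valuation $v$, and put $X=v(b(i))$ and $Y=v(b(k))$. The iEF conditions say that $\E[Y\mid b(i)]\le X$ and $\E[X\mid b(k)]\le Y$. Taking expectations gives $\E[X]=\E[Y]$, so both inequalities are equalities with probability one. Hence $\E[XY]=\E[X^2]=\E[Y^2]$, and $\E[(X-Y)^2]=0$.
\end{proof}

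Let type $s\in[T]$ have valuation $v^s$ and $n_s\ge1$ agents. A \emph{level partition} is a partition $S=(S_1,\dots,S_T)$ of $\items$ such that $|S_s|=n_s$ and $v^s$ takes a single positive value $\theta_s$ on $S_s$. The vector $\theta$ determines the value of every agent, and hence the welfare $\sw(S)$. For $s\ne t$ and $j\in\items$, put $\Delta_{sjt}(S)=n_t\theta_s-v^s(S_t)$ if $j\in S_s$, and $\Delta_{sjt}(S)=0$ otherwise.

\begin{lemma}\label{lem:sym}
Every iEF lottery induces a distribution on level partitions with $\E[\Delta(S)]\ge0$ and the same expected welfare. Conversely, for fixed $T$, such a distribution can be turned in polynomial time into an iEF lottery with the same expected welfare.
\end{lemma}

\begin{proof}
Let $S_s$ be the set of items received by type $s$. By Lemmas~\ref{lem:prop} and~\ref{lem:equal}, $S$ is a level partition. Moreover, $\Delta_{sjt}(S)$ is the sum of $\Delta_{ijk}(b)$ over agents $i$ of type $s$ and $k$ of type $t$. This proves the first claim.

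Conversely, draw $S$ and assign each $S_s$ to the agents of type $s$ by an independent uniform cyclic shift. This multiplies the size of the support by at most $n^T$. There is no envy within a type. For agents $i,k$ of types $s\ne t$, we have $\E[\Delta_{ijk}(b)]=\E[\Delta_{sjt}(S)]/(n_sn_t)\ge0$.
\end{proof}

It remains to maximize~\eqref{eq:price} over level partitions. With $y_{st}(J)=\sum_{j\in J}y_{sjt}$, the objective is
\begin{equation}\label{eq:typeprice}
\sw(S)+\sum_{s\ne t}y_{st}(S_s)\,\big(n_t\theta_s-v^s(S_t)\big).
\end{equation}
It is still quadratic. However, the items split into a constant number of classes such that it is linear in each class separately.

\begin{lemma}\label{lem:oracle}
For fixed $T$, a level partition that maximizes~\eqref{eq:typeprice} can be found in polynomial time, if a level partition exists.
\end{lemma}

\begin{proof}
Try each of the at most $n^T$ possible vectors $\theta$. For $K\subseteq[T]$, define the \emph{class}
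\[
\items_K=\big\{j\in\items:\ \{s:v^s(j)=\theta_s\}=K\big\}.
\]
Items of $\items_K$ can go only to types in $K$. Try all counts $n_{K,s}=|S_s\cap\items_K|$ that satisfy $n_{K,s}=0$ for $s\notin K$, $\sum_s n_{K,s}=|\items_K|$, and $\sum_K n_{K,s}=n_s$. There are at most $(n+1)^{T2^T}$ choices. Fix $\theta$ and the counts. For each non-empty class, let $\mathcal P_K$ be the set of maps $\sigma:\items_K\to K$ with these counts. We must optimize over the product of the sets $\mathcal P_K$, on which $\sw$ is constant.

\emph{Linearity in one class.} Fix the assignment outside $\items_K$, and consider the term $(s,t)$ of~\eqref{eq:typeprice} as $\sigma$ ranges over $\mathcal P_K$. If $s\in K$, then $v^s(S_t\cap\items_K)=\theta_sn_{K,t}$, so the second factor is constant. If $s\notin K$, then $S_s\cap\items_K=\emptyset$, so the first factor is constant. Hence the objective equals a constant plus $\sum_{j\in\items_K}c_{\sigma(j)}(j)$, where
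\[
c_t(j)=\sum_{s\ne t}\big(\lambda_{ts}\,y_{tjs}+\mu_{st}\,v^s(j)\big).
\]
The real coefficients $\lambda,\mu$ depend on the assignment outside the class, but not on $j$.

\emph{A short list for each class.} We construct a list $\mathcal L_K\subseteq\mathcal P_K$ that contains a maximizer of $\sum_jc_{\sigma(j)}(j)$ for \emph{every} choice of $\lambda,\mu$. For a given choice, this is a transportation problem. By integrality and complementary slackness, there are prices $q\in\mathbb R^K$ such that some $\sigma\in\mathcal P_K$ satisfies
\begin{equation}\label{eq:cs}
c_{\sigma(j)}(j)-q_{\sigma(j)}=\max_{t\in K}\,(c_t(j)-q_t)\qquad\text{for all }j\in\items_K.
\end{equation}
Every $\sigma\in\mathcal P_K$ that satisfies~\eqref{eq:cs} is a maximizer, because $\sum_jq_{\sigma(j)}$ is constant on $\mathcal P_K$.

Condition~\eqref{eq:cs} depends only on the signs of the expressions $c_t(j)-q_t-c_{t'}(j)+q_{t'}$. These are at most $nT^2$ linear forms in $(\lambda,\mu,q)$, a vector with at most $2T^2$ coordinates. Their sign vectors, zeros included, correspond to the faces of a hyperplane arrangement. For fixed $T$, there are $n^{O(T^2)}$ faces, and they can be listed in polynomial time~\cite{EOS}. For each face, use a maximum flow to find one $\sigma\in\mathcal P_K$ that satisfies~\eqref{eq:cs}, if there is one, and put it in $\mathcal L_K$.

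\emph{Combining the lists.} Start from an optimal element of $\prod_K\mathcal P_K$ and go through the classes one at a time. Replace the assignment of the current class by a member of its list that is optimal given the current assignment of the others. The objective never decreases. So $\prod_K\mathcal L_K$ contains an optimal element. It has $n^{O(T^22^T)}$ members, and we try them all.
\end{proof}

Theorem~\ref{thm:types} follows from Lemmas~\ref{lem:gls}, \ref{lem:sym}, and~\ref{lem:oracle}.

\subsection{Valuation graphs of bounded treewidth}

We now allow any number of types and restrict the valuation graph.

\begin{theorem}\label{thm:tw}
Fix $\omega$. For matching instances whose valuation graph has treewidth at most $\omega$, we can decide in polynomial time whether an iEF lottery exists. If so, we can compute an iEF lottery whose expected welfare, compared with that of the best iEF lottery, is
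\begin{enumerate}
\item[(i)] optimal, for utilitarian or egalitarian social welfare;
\item[(ii)] within an additive $2^{-p}$, for log-Nash social welfare;
\item[(iii)] within a factor $1-\epsilon$, for average Nash social welfare.
\end{enumerate}
The running time is polynomial in the input length, $p$, and $1/\epsilon$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:gls} to the proportional matchings. Let $G$ be the valuation graph, and set $y_{iji}=0$. We index the quadratic terms by the envied item instead of the envied agent:
\begin{equation}\label{eq:local}
y\cdot\Delta(b)=\sum_{i}v_i(b(i))\sum_k y_{i,b(i),k}\ -\sum_{(i,\ell)\in E(G)}v_i(\ell)\,y_{i,b(i),b^{-1}(\ell)}.
\end{equation}
Give each vertex of $G$ a variable that names its partner among its neighbors. Agent $i$ may name only items of value at least $v_i(\items)/n$. For each edge $(i,\ell)$, require that $i$ names $\ell$ if and only if $\ell$ names $i$. The feasible assignments are exactly the proportional matchings.

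Every constraint, and every term of~\eqref{eq:local}, involves one vertex or the two ends of an edge of $G$. A tree decomposition of width $\omega$ can be found in linear time~\cite{Bod}. Standard dynamic programming over it~\cite{BB} maximizes such a sum, using tables with at most $n^{\omega+1}$ entries.

Utilitarian welfare adds one term for each agent. So does log-Nash welfare, after each logarithm is rounded to within $2^{-p-1}/n$. For egalitarian welfare, try each value $e$ that occurs in the instance. Restrict all agents to items of value at least $e$, maximize $e+y\cdot\Delta(b)$, and keep the best result.

For average Nash welfare, let $\eta=\epsilon/2$ and define
\[
\Lambda(b)=\sum_i\Big\lfloor\log_{1+\eta}\frac{n\,v_i(b(i))}{v_i(\items)}\Big\rfloor,\qquad \kappa=\prod_i\Big(\frac{v_i(\items)}n\Big)^{1/n}.
\]
By proportionality, each summand is an integer between $0$ and $\log_{1+\eta}n$. For each possible total $\Lambda$, choose a rational $\Phi(\Lambda)$ with $\Phi(\Lambda)\le(1+\eta)^{\Lambda/n}\le(1+\eta)\Phi(\Lambda)$, and use $\sw(b)=\Phi(\Lambda(b))$. The average Nash welfare of $b$ lies between $\kappa\,\sw(b)$ and $(1+\eta)^2\kappa\,\sw(b)$. So an optimal lottery for $\sw$ is within a factor $(1+\eta)^{-2}\ge1-\epsilon$ of the optimum. To maximize~\eqref{eq:price}, let the dynamic program also record the partial sum of $\Lambda$, which has polynomially many possible values. It then finds the best matching for each total, and we keep the best overall.
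\end{proof}

Together with Theorem~\ref{thm:npc}, this locates the boundary of tractability in two senses.

\begin{corollary}\label{cor:dichotomy}
Consider the problem of deciding whether a matching instance has an iEF lottery.
\begin{enumerate}
\item[(i)] For values from a fixed set $V$, it is polynomial if $|V|\le2$, and NP-complete otherwise.
\item[(ii)] For valuation graphs from a fixed minor-closed class, it is polynomial if the class excludes some planar graph, and NP-complete otherwise.
\end{enumerate}
\end{corollary}

\begin{proof}
With at most two values, a proportional matching gives everyone an item of maximum value. So an iEF lottery exists exactly when a proportional matching does. A minor-closed class that excludes a planar graph has bounded treewidth~\cite{RS}, so Theorem~\ref{thm:tw} applies. The remaining cases follow from Theorem~\ref{thm:npc}.
\end{proof}

\section{Interim envy-free lotteries with payments}\label{sec:pay}

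In the model of~\cite{CKK}, agent $i$ receives a payment $p_i(b)$ in matching $b$. These are \emph{C-payments}. They are \emph{A-payments} if $p_i(b)$ depends only on $i$, and \emph{B-payments} if it depends only on $b(i)$. The iEF condition becomes
\[
\E\big[v_i(j)+p_i(b)-v_i(b(k))-p_k(b)\ \big|\ b(i)=j\big]\ge0.
\]
\emph{Subsidy minimization} asks for an iEF pair of a lottery and non-negative payments with minimum expected total payment. \emph{Utility maximization} asks for an iEF pair with non-positive payments of expected total $-R$, for a given rent $R$, that maximizes the minimum expected utility.

\begin{theorem}\label{thm:pay}
For matching instances and each of the three payment types, subsidy minimization is NP-hard to approximate within any factor. For utility maximization with $R=1$ and unnormalized valuations, it is NP-hard even to decide feasibility.
\end{theorem}

\begin{proof}
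Take an instance with values in $\{0,1,2\}$. If it has an iEF lottery, then no subsidies are needed, and any rent can be shared equally. These payments are of all three types.

Suppose that it has no iEF lottery. As in~\cite{CKK}, substitute $t_i(b)=x(b)p_i(b)$. An iEF pair with subsidies then gives a distribution $x$ and a vector $t\ge0$ with
\[
\sum_{b:\,b(i)=j}\big(x(b)\Delta_{ijk}(b)+t_i(b)-t_k(b)\big)\ge0\qquad\text{for all }i\ne k\text{ and all }j,
\]
and its cost is $\sum_{i,b}t_i(b)$. The minimum cost in this linear program is attained at a basic solution. It is positive, since $t=0$ would make $x$ iEF. The program has at most $n^3$ rows, with integer entries of absolute value at most $2$. By Cramer's rule, the minimum is at least $\tau=(2n^3)^{-n^3}$. The first claim now follows from Theorem~\ref{thm:npc}.

For the second claim, multiply all values by $n/\tau$, a number with polynomially many bits. Every iEF pair with subsidies now costs at least $n$. If non-positive payments $p$ were feasible for rent $1$, then $p_i(b)-\sum_kp_k(b)$ would be non-negative C-payments. They would satisfy the same iEF conditions at cost $n-1$, a contradiction.
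\end{proof}

\section{Open problems}

The thresholds of order $n$ in Section~\ref{sec:approx} are tight only up to constants. In particular, when an iEF lottery exists, can one find a $cn$-approximate iEF lottery in polynomial time for some constant $c<1$? The leading constant in the price of iEF for average Nash social welfare, which lies between $1/2$ and $1$, is also undetermined.

The exponent in Theorem~\ref{thm:types} grows quickly with the number of types, and we do not know whether the problem is fixed-parameter tractable in this parameter. Instances with a fixed number of \emph{item} types and arbitrary valuations are not covered by our results. For bounded treewidth, it remains open whether the average Nash social welfare can be optimized in time polynomial in $\log(1/\epsilon)$. Finally, it would be useful to know whether the two tractable classes remain tractable with A- or B-payments.

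\end{document}
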